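# THE COST OF A DESCENT STEP FOR VARIATIONAL INEQUALITIES IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

*The regularized gap function uses one evaluation of the operator, and it supports a descent method when the operator is strongly monotone. We ask how far this hypothesis can be weakened for deterministic methods that guarantee a uniform decrease of a non-negative merit function away from the solution. The space is infinite dimensional, and $\kappa$ is the ratio of the Lipschitz constant to the modulus. Under quasi-strong monotonicity, on any feasible set with interior points, the merit function and the step together need order $\kappa$ evaluations, however small the required decrease. This order is attained. Under strong pseudo-monotonicity, a merit function that uses one evaluation forces order $\kappa$ evaluations per step, already without constraints. In contrast, two evaluations suffice for linear descent on every closed convex set if the merit function may have auxiliary variables.*

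**Keywords:** Variational inequality, Gap function, Descent method, Lower bound, Generalized monotonicity

## 1. Introduction

Throughout, $H$ is a real separable Hilbert space and $\mathbb S\subseteq H$ is nonempty, closed and convex. Given $F:\mathbb S\to H$, the variational inequality problem asks for a point $x^*\in\mathbb S$ with

$$(VIP)\qquad \langle F(x^*),x-x^*\rangle\ge 0,\quad\forall x\in\mathbb S. \tag{1}$$

One way of solving (1) is to decrease a gap function such as

$$\max_{y\in\mathbb S}\ \{\langle F(x),x-y\rangle-\Omega(x,y)\}. \tag{2}$$

The attraction of (2) is that a single evaluation of $F$ measures the progress of the method.

Fukushima [8] developed this approach with a quadratic $\Omega$. General regularizing terms were treated by Wu, Florian and Marcotte [16] and by Zhu and Marcotte [18], and Hilbert spaces by Konnov, Kum and Lee [11]. Sadhu and Nahak [15] combine the last two settings and prove convergence for strongly monotone $F$. Their error bound ([15], Theorem 4.2) assumes only strong pseudo-monotonicity. Its proof uses still less, namely

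$$\langle F(x),x-x^*\rangle\ge\eta\|x-x^*\|^2,\quad\forall x\in\mathbb S. \tag{3}$$

The extragradient method [12] converges linearly for Lipschitz operators satisfying (3), but the quantity it decreases is the unknown distance to $x^*$. It is natural to ask whether some other $\Omega$, or some other inexpensive merit function, extends the descent method to the full range of the error bound.

Recent work does not settle this. Alshahrani [1] obtains linear rates for variable-metric gap descent, again under strong monotonicity. Zhao, Zhu and Zhang [17] minimize gap functions for particular non-monotone classes. Anagnostides et al. [2] give a polynomial-time algorithm under the Minty condition in finite dimension. Classical oracle lower bounds (see [14, 6]) count the evaluations needed to reach a given accuracy. They apply to strongly monotone problems too, where a descent step costs one evaluation, so they do not rule out inexpensive descent steps.

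Here we bound the cost of the step itself. Let $a$ and $b$ be the numbers of evaluations used by the merit function and by the step. We consider deterministic methods whose decrease is uniform over the class of operators (Definition 3.2). For $\mathbb S=H$ of infinite dimension the results are as follows.

| Class of Lipschitz operators | Necessary | Sufficient |
|---|---|---|
| strongly monotone | | $a=b=1$ (known) |
| strongly pseudo-monotone | $a\ge2$ or $b+2>\kappa/216$ | $a=b=2$, with auxiliary variables |
| satisfying (3) | $2a+b+1>\kappa/600$ | $a=b=2\lceil8\kappa\rceil$ |

The lower bounds allow arbitrary auxiliary variables, discontinuous merit functions and derivatives of every order. The last row is the main result. Under (3), certifying any uniform progress costs as much, up to a constant, as halving the distance to the solution by extragradient steps. We know of no earlier lower bound of this kind.

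The proof uses an operator with no approximate zero which, near any $n$ points, coincides with an operator satisfying (3) with $\kappa=600n$. Lipschitz maps without approximate fixed points are classical; see Benyamini and Sternfeld [4], and also [10, 5]. The additional ingredient here is the local agreement with well-conditioned problems. Arguing from an unsolvable instance that is locally consistent is familiar from lower bounds on resolution width [3].

Section 2 fixes the operator classes and Section 3 defines descent schemes. Section 4 constructs the operator without zeros, from which Section 5 derives the main lower bound. Sections 6 and 7 treat strongly pseudo-monotone operators, and Section 8 concludes.

## 2. Preliminaries

We write $P_C$ for the projection onto a closed convex set $C$, and $\mathbb B(x,r)$ for a closed ball.

**Definition 2.1.** *Let $\eta>0$. The operator $F$ is strongly monotone with modulus $\eta$ if $\langle F(y)-F(x),y-x\rangle\ge\eta\|y-x\|^2$ for all $x,y\in\mathbb S$. It is strongly pseudo-monotone with modulus $\eta$ if, for all $x,y\in\mathbb S$,*

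$$\langle F(x),y-x\rangle\ge0\ \Rightarrow\ \langle F(y),y-x\rangle\ge\eta\|y-x\|^2 .$$

*Following [13], it is quasi-strongly monotone with modulus $\eta$ if (1) has a solution $x^*$ satisfying (3).*

Dividing $F$ by $\eta$ makes the modulus equal to one.

**Definition 2.2.** *For $\kappa\ge1$, consider the $\kappa$-Lipschitz operators for which (1) is solvable. Those that are strongly monotone, strongly pseudo-monotone and quasi-strongly monotone with modulus $1$ form the classes $\mathcal M_\kappa$, $\mathcal P_\kappa$ and $\mathcal Q_\kappa$, respectively.*

We have $\mathcal M_\kappa\subseteq\mathcal P_\kappa\subseteq\mathcal Q_\kappa$, and (3) makes the solution unique.

For $F\in\mathcal Q_\kappa$ put $s=1/(2\kappa)\le1/2$ and $f=2s^2F$. Then $f$ is $s$-Lipschitz and has modulus $2s^2$. For a closed convex set $C\subseteq\mathbb S$ and $z\in C$, define

$$g_C(z)=\max_{w\in C}\{2\langle f(z),z-w\rangle-\|z-w\|^2\},\qquad T_Cz=P_C(z-f(z)). \tag{4}$$

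The maximum is attained at $T_Cz$. We write $g=g_{\mathbb S}$; this is a multiple of Fukushima's gap function. The following facts are standard.

**Lemma 2.1.** *Let $F\in\mathcal Q_\kappa$, $z\in C$, $z'=T_Cz$ and $v=z'-z$. Then*

(i) $g_C(z)=-2\langle f(z),v\rangle-\|v\|^2\ge\|v\|^2$;

(ii) $g_C(z')\le\|f(z')-f(z)-v\|^2\le\frac94\|v\|^2$;

(iii) *if $x^*\in C$, then* $g_C(z)\ge4s^4\|z-x^*\|^2$.

*Proof.* The projection satisfies $\langle f(z)+v,w-z'\rangle\ge0$ for all $w\in C$. Taking $w=z$ gives (i). The same inequality gives

$$\langle f(z'),z'-w\rangle\le\langle f(z')-f(z)-v,z'-w\rangle,$$

and (ii) follows by completing the square. For (iii), take $w=z+2s^2(x^*-z)$ in (4) and use (3). $\square$

## 3. Descent scheme formulation

An *evaluation* at $p\in\mathbb S$ returns the germ of $F$ at $p$. It thus reveals $F(p)$ and all derivatives that exist at $p$, while operators that agree near $p$ give the same answer. Our upper bounds use only the value $F(p)$.

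**Definition 3.1.** *A quantity has cost at most $m$ if a deterministic rule produces it from its input and at most $m$ evaluations. Each evaluation point may depend arbitrarily on the input and on the earlier answers.*

The rules may depend on $\mathbb S$ and $\kappa$, and no regularity is asked of them. For example, (2) has cost one for every $\Omega$ chosen independently of $F$.

**Definition 3.2.** *A descent scheme for a class $\mathcal C$ consists of a nonempty set $Z$ of states, a map $\pi:Z\to\mathbb S$ and, for each $F\in\mathcal C$, a merit function $\Psi_F:Z\to[0,\infty)$ and a step $N_F:Z\to Z$. It is required that for all $r,\ell>0$ there is $\delta>0$ such that*

$$\|\pi u-x^*\|\ge r,\quad \Psi_F(u)\le\ell\quad\Longrightarrow\quad\Psi_F(N_Fu)\le\Psi_F(u)-\delta \tag{5}$$

*for all $F\in\mathcal C$ and $u\in Z$. The scheme has cost $(a,b)$ if $\Psi_F(u)$ has cost at most $a$ and $N_Fu$ has cost at most $b$.*

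The point $\pi u$ is the current iterate. Usually $Z=\mathbb S$, but a state may also store earlier points, metrics or parameters. The trials of a line search are counted in $b$.

Condition (5) is a weak form of sufficient decrease. It is imposed at every state, as in a global convergence theorem with an arbitrary starting point. This prevents an iteration counter from serving as a merit function.

We call a scheme *linear* if there are $\alpha>0$ and $\theta\in(0,1)$ such that, for all $F$ and $u$,

$$\Psi_F(u)\ge\alpha\|\pi u-x^*\|^2,\qquad\Psi_F(N_Fu)\le(1-\theta)\Psi_F(u). \tag{6}$$

These inequalities imply (5) with $\delta=\alpha\theta r^2$. Known methods give two examples.

**Proposition 3.1.** *For every $\mathbb S$, the class $\mathcal M_\kappa$ has a linear descent scheme of cost $(1,1)$, and $\mathcal Q_\kappa$ has one of cost $(2\lceil8\kappa\rceil,2\lceil8\kappa\rceil)$.*

*Proof.* Let $Z=\mathbb S$ and $\pi x=x$. For $F\in\mathcal M_\kappa$, expanding the square in Lemma 2.1(ii) gives $g(T_{\mathbb S}x)\le(1-3s^2)g(x)$. Together with Lemma 2.1(iii), this is (6).

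For $F\in\mathcal Q_\kappa$, let $y=P_{\mathbb S}(x-sF(x))$ and $x^+=P_{\mathbb S}(x-sF(y))$. The two projection inequalities give the usual extragradient estimate [12],

$$\|x^+-x^*\|^2\le\|x-x^*\|^2-(1-s^2\kappa^2)\|x-y\|^2-2s\langle F(y),y-x^*\rangle .$$

By (3), the right side is at most $(1-\frac3{8\kappa})\|x-x^*\|^2$. Let $N_Fx$ be the result of $\lceil8\kappa\rceil$ such steps, so that $\|N_Fx-x^*\|\le\frac14\|x-x^*\|$. Then $\Psi_F(x)=\|x-N_Fx\|^2$ lies between $\frac9{16}\|x-x^*\|^2$ and $\frac{25}{16}\|x-x^*\|^2$. Hence $\Psi_F(N_Fx)\le\frac{25}{144}\Psi_F(x)$. $\square$

In the lower bounds we run the rules of a scheme on answers not known in advance to come from the class. For this purpose we extend the rules arbitrarily to all lists of answers, keeping their costs and the non-negativity of the merit function.

## 4. An auxiliary operator and its properties

In this section $H=\ell^2$, with orthonormal basis $e_1,e_2,\dots$. We first construct a unit vector field whose values never form an obtuse angle and whose inner product with the position vector is bounded.

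**Lemma 4.1.** *There is a $C^\infty$ map $\xi:H\to H$, with each derivative bounded on bounded sets, such that for all $x,y\in H$,*

$$\|\xi(x)\|=1,\qquad\langle\xi(x),\xi(y)\rangle\ge0,\qquad|\langle\xi(x),x\rangle|\le3,\qquad\|D\xi(x)\|\le4 .$$

*Proof.* For $k\ge1$, let $\tau_k=\sum_{j\ge k}x_j^2$ and $\omega_k=(1+\tau_k)^{-1}$, and put $\omega_0=0$. The sequence $\omega_k$ is nondecreasing and tends to $1$. Define

$$\lambda_1=\sqrt{\omega_1},\qquad\lambda_k=x_{k-1}\sqrt{\omega_{k-1}\omega_k}\quad(k\ge2).$$

Then $\lambda_k^2=\omega_k-\omega_{k-1}$ for every $k\ge1$, so $\lambda(x)=(\lambda_k)$ is a unit vector. Put

$$\xi(x)=\sum_{j,k\ge1}\lambda_j\lambda_k\,e_{2^j3^k}. \tag{7}$$

The identity $\langle\xi(x),\xi(y)\rangle=\langle\lambda(x),\lambda(y)\rangle^2$ gives the first two properties.

For the third, the Cauchy–Schwarz inequality gives

$$\langle\xi(x),x\rangle^2\le\Big(\sum_ix_i^2\omega_i^{3/2}\Big)\Big(\sum_i\xi_i(x)^2\omega_i^{-3/2}\Big).$$

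The first factor is

$$\sum_i(\tau_i-\tau_{i+1})(1+\tau_i)^{-3/2}\le\int_0^\infty(1+t)^{-3/2}dt=2 .$$

In the second factor, group the pairs $(j,k)$ according to $l=\max\{j,k\}$. On such a group $\omega_{2^j3^k}\ge\omega_l$, and the numbers $\lambda_j^2\lambda_k^2$ add up to $\omega_l^2-\omega_{l-1}^2$. So the second factor is at most

$$\sum_l(\omega_l^2-\omega_{l-1}^2)\,\omega_l^{-3/2}\le\int_0^12t\cdot t^{-3/2}dt=4 .$$

Thus $|\langle\xi(x),x\rangle|\le\sqrt8<3$.

Finally, $\sqrt{\omega_k}$ is the function $y\mapsto(1+\|y\|^2)^{-1/2}$ composed with an orthogonal projection. All derivatives of this function are bounded, so $x\mapsto(\sqrt{\omega_k})_k$ is a smooth map into $\ell^\infty$ with bounded derivatives. The maps $\lambda$ and $\xi$ are obtained from it and from $x$ by bounded multilinear operations. This proves the smoothness claim.

Moreover, $|D(\log\sqrt{\omega_k})[h]|\le\|h\|\sqrt{\tau_k}/(1+\tau_k)\le\|h\|/2$. Therefore

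$$|D\lambda_k[h]|\le|h_{k-1}|+|\lambda_k|\,\|h\|,$$

where $h_0=0$. It follows that $\|D\lambda\|\le2$, and (7) gives $\|D\xi\|\le4$. $\square$

Fix an integer $n\ge1$ and define

$$G(x)=2x+20n\,\xi(x). \tag{8}$$

Since $\|G(x)\|\ge\langle G(x),\xi(x)\rangle\ge20n-6$, this operator has no approximate zero. Nevertheless, $n$ evaluations cannot distinguish it from an operator in $\mathcal Q_{600n}$.

**Theorem 4.1.** *For each $c\in\mathbb B(0,6\sqrt n)$ there is a $C^\infty$ operator $F_c:H\to H$ such that the following hold.*

(i) *$F_c$ is $600n$-Lipschitz, $F_c(c)=0$, and $\langle F_c(x),x-c\rangle\ge\|x-c\|^2$ for all $x$. Each derivative of $F_c$ is bounded on bounded sets, uniformly in $c$.*

(ii) *For any $p_1,\dots,p_n\in H$ there is $c\in\mathbb B(0,6\sqrt n)$, lying in the span of $\xi(p_1),\dots,\xi(p_n)$, such that $F_c=G$ near each $p_i$ and $\|p_i-c\|\ge3$ for each $i$.*

*Proof.* Fix smooth functions $\chi,\phi:\mathbb R\to[0,\infty)$ such that

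- $\chi=0$ on $(-\infty,1]$, $\chi=1$ on $[2,\infty)$, and $0\le\chi'\le2$;
- $\phi=0$ on $[20n,\infty)$, $\phi(t)\ge-t$ for all $t$, and $-1\le\phi'\le0$.

Write $r=\|x-c\|$, and put

$$E(x)=G(x)-(x-c),\qquad q(x)=\langle E(x),x-c\rangle,\qquad J(x)=\phi(q(x))\frac{x-c}{r^2}.$$

Define

$$F_c(x)=x-c+\chi(r)\big(E(x)+J(x)\big), \tag{9}$$

where the last term is zero for $r\le1$.

(i) We have $F_c(c)=0$ and

$$\langle F_c(x),x-c\rangle=r^2+\chi(r)\big(q+\phi(q)\big)\ge r^2 .$$

Smoothness and the uniform bounds on derivatives follow from (9) and Lemma 4.1.

For the Lipschitz constant it suffices to consider $r\ge1$. Since $E(x)=(x-c)+2c+20n\,\xi(x)$, we have $\|E\|\le33nr$ and $\|DE\|\le81n$. Consequently

$$\|\nabla q\|\le114nr,\qquad\phi(q)\le20n+|q|\le53nr^2 .$$

The derivative of $x\mapsto(x-c)/r^2$ has norm $r^{-2}$. Hence $\|J\|\le53nr$ and $\|DJ\|\le167n$. As $\chi'(r)=0$ for $r\ge2$,

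$$\|DF_c\|\le1+81n+167n+2\cdot2\,(33n+53n)\le600n .$$

(ii) Let $w=\sum_it_i\xi(p_i)$ be the point of least norm in the convex hull of the $\xi(p_i)$, where $t_i\ge0$ and $\sum_it_i=1$. These are unit vectors with non-negative inner products, so $\|w\|^2\ge\sum_it_i^2\ge1/n$. Minimality gives $\langle\xi(p_i),w\rangle\ge\|w\|^2$.

Take $c=-6w/\|w\|^2$. Then $\|c\|\le6\sqrt n$ and

$$\langle\xi(p_i),p_i-c\rangle\ge-3+6=3 .$$

In particular $\|p_i-c\|\ge3$. Also

$$q(p_i)=\|p_i\|^2-\|c\|^2+20n\langle\xi(p_i),p_i-c\rangle\ge24n>20n .$$

Near $p_i$ we therefore have $\chi(r)=1$ and $J=0$, and (9) reduces to $F_c=G$. $\square$

## 5. Lower bound under quasi-strong monotonicity

**Theorem 5.1 (Main lower bound).** *Let $H$ be infinite dimensional and let $\mathbb S$ have nonempty interior. If $\mathcal Q_\kappa$ has a descent scheme of cost $(a,b)$, then*

$$2a+b+1>\frac{\kappa}{600}.$$

*Proof.* Put $n=2a+b+1$ and suppose that $600n\le\kappa$. Replacing $F$ by $x\mapsto\rho F((x-x_0)/\rho)$, with $\rho>0$, preserves both the Lipschitz constant and the modulus. We may therefore assume that $H=\ell^2$ and $\mathbb B(0,6\sqrt n)\subseteq\mathbb S$. Each $F_c$, restricted to $\mathbb S$, then belongs to $\mathcal Q_\kappa$ and has solution $c$.

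Run the rules of the scheme on $G$. This defines $\Psi_G:Z\to[0,\infty)$ and $N_G:Z\to Z$. Fix $u^0\in Z$, and let $\delta$ be given by Definition 3.2 for $r=3$ and $\ell=\Psi_G(u^0)+1$.

Let $u$ be any state with $\Psi_G(u)\le\ell$. List $\pi u$ together with the evaluation points used to compute $\Psi_G(u)$, $N_Gu$ and $\Psi_G(N_Gu)$. The list has at most $n$ points. Theorem 4.1(ii) provides $F=F_c$ that agrees with $G$ near all of them and satisfies $\|\pi u-c\|\ge3$.

The rules are deterministic, so all three computations proceed identically for $F$ and for $G$. Applying (5) to $F$ gives

$$\Psi_G(N_Gu)=\Psi_F(N_Fu)\le\Psi_F(u)-\delta=\Psi_G(u)-\delta .$$

The operator $F$ depends on $u$, but $\delta$ does not. By induction, $\Psi_G(N_G^ku^0)\le\Psi_G(u^0)-k\delta$ for every $k$. This contradicts $\Psi_G\ge0$. $\square$

**Remarks.** By Proposition 3.1, the order $\kappa$ is sharp. The proof uses only the operators $F_c$, so the obstruction persists for smooth operators whose derivatives are uniformly Lipschitz on bounded sets. If a decrease is required only after every $j$ steps, the theorem applies to $N_F^j$, with $b$ replaced by $jb$.

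For continuous merit functions there is a version that does not refer to the step.

**Theorem 5.2.** *Let $\mathbb S=H$ be infinite dimensional, and let $\Psi_F:H\to[0,\infty)$ have cost at most $a$, where $600(a+1)\le\kappa$. Assume that, for each smooth $F\in\mathcal Q_\kappa$, both $\Psi_F(x)$ and its evaluation points depend continuously on $x$. Then there is $\ell<\infty$ with the following property. For every $\varepsilon>0$ there are a smooth $F\in\mathcal Q_\kappa$ and a point $\bar x$ with $\|\bar x-x^*\|\ge3$ and $\Psi_F(\bar x)\le\ell$, such that*

$$\Psi_F(x)\ge\Psi_F(\bar x)-\varepsilon\|x-\bar x\|\quad\text{for all }x\text{ near }\bar x .$$

*In particular, $\|\nabla\Psi_F(\bar x)\|\le\varepsilon$ if this gradient exists.*

*Proof.* Take $n=a+1$ in (8). Given $x$, apply Theorem 4.1(ii) to $x$ and the evaluation points of $\Psi_G(x)$, obtaining $F_c$. For $x'$ near $x$, continuity keeps the evaluation points of $\Psi_{F_c}(x')$ in an open set on which $F_c=G$. Thus $\Psi_G=\Psi_{F_c}$ near $x$.

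It follows that $\Psi_G$ is continuous and non-negative. Put $\ell=\Psi_G(0)$. Ekeland's principle [7] gives $\bar x$ with $\Psi_G(\bar x)\le\ell$ and $\Psi_G(x)\ge\Psi_G(\bar x)-\varepsilon\|x-\bar x\|$ for all $x$. The operator $F_c$ chosen above for $\bar x$ has the required properties. $\square$

In finite dimension the same construction shows that an inexpensive linear scheme cannot have constants independent of the dimension.

**Theorem 5.3.** *Let $\mathbb S=H=\mathbb R^d$ and $600(3m+1)\le\kappa$. Suppose that a scheme for $\mathcal Q_\kappa$ of cost $(m,m)$ uses only values of $F$ and satisfies (6). Suppose also that some state $u^0$ has $\Psi_F(u^0)\le\beta\|x^*\|^2$ for all $F\in\mathcal Q_\kappa$. Then every integer $T\ge1$ with $(4m+2)(T+1)\le d$ satisfies*

$$\theta\le\frac1T\log\frac{4(3m+1)\beta}{\alpha}.$$

*Proof.* Take $n=3m+1$ in (8). Run the scheme from $u^0$ for $T$ steps. At each state $u^k$, $0\le k\le T$, also evaluate at $\pi u^k$ and compute the merit value $\psi_k$. This takes at most $d/2$ evaluations.

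We answer them while building a linear isometry $V$ from a growing subspace of $\mathbb R^d$ into $\ell^2$. When $p$ is asked, first extend $V$ so that its domain contains $p$, and then so that its range contains $\xi(Vp)$. Answer $V^{-1}G(Vp)$. Each evaluation uses at most two new dimensions, so the extensions are possible. At the end, extend $V$ to all of $\mathbb R^d$.

For any $n$ of the points asked, Theorem 4.1(ii), applied to their images, gives $c$ in the range of $V$. The operator $V^*F_cV$ belongs to $\mathcal Q_\kappa$, has solution $V^*c$, and reproduces the answers at those points. As in Theorem 5.1, we conclude that

$$\psi_{k+1}\le(1-\theta)\psi_k\quad(k<T),\qquad\psi_T\ge9\alpha,\qquad\psi_0\le36n\beta .$$

Hence $9\alpha\le36n\beta\,e^{-\theta T}$. $\square$

## 6. Lower bound under strong pseudo-monotonicity

We now show that a merit function of cost one, such as (2), cannot support inexpensive descent on $\mathcal P_\kappa$. In this section $\mathbb S=H$ is infinite dimensional. Call a germ at $p$ *standard* if it is the germ of $y\mapsto v+(y-p)$ for some $v$ with $\|v\|\ge1$.

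The next lemma uses the classical device of choosing directions orthogonal to the past queries [14]. A scalar factor then conceals the decrease of the residual.

**Lemma 6.1.** *Let $n\ge1$ and $\eta=1/(12n)$. Fix a standard germ at a point $p$, and a deterministic rule that makes $n$ evaluations. There is a smooth $18$-Lipschitz operator $F$, strongly pseudo-monotone with modulus $\eta$ and having a zero, which has the given germ at $p$ and for which all $n$ answers are standard.*

*Proof.* By translating and using the scaling $F\mapsto\|v\|F(\cdot/\|v\|)$, we may assume that $p=0$ and $\|v\|=1$. Choose orthonormal vectors $e_1,\dots,e_n$ with $v=n^{-1/2}\sum_{i\le n}e_i$. Fix a smooth function $h:[0,\infty)\to[1,2]$ with

$$h(0)=1,\qquad0\le h'\le7,\qquad h(t)\ge\min\{2,1+6t\}.$$

(i) *The answers.* When the $j$-th point $y_j$ is asked, choose a unit vector $e_{n+j}$ orthogonal to all earlier $e_i$ and to $y_1,\dots,y_j$. Define

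$$Uy=\sum_{i=1}^{2n-1}\langle y,e_i\rangle e_{i+1},\qquad M(y)=v+(1+2\eta)y-Uy .$$

Since $y_j\perp e_i$ for $i\ge n+j$, the vector $M(y_j)$ is already determined at time $j$. We answer with the germ of

$$y\mapsto h(\|y_j\|)M(y_j)+(y-y_j). \tag{10}$$

For $y_0=0$, formula (10) gives the prescribed germ.

To see that the answers are standard, put $w=\sum_{i=1}^{2n}(1+2\eta)^{i-1}e_i$. Then $\|w\|\le\sqrt{2n}\,\exp(1/3)\le2\sqrt n$, and

$$\langle M(y_j),w\rangle=\langle v,w\rangle+(1+2\eta)^{2n}\langle y_j,e_{2n}\rangle=\langle v,w\rangle\ge\sqrt n .$$

So $\|M(y_j)\|\ge\frac12$. We also have $\|M(y_j)\|\ge1-3\|y_j\|$. Now $(1+6t)(1-3t)\ge1$ for $0\le t\le\frac16$, and $h(t)=2$ for $t\ge\frac16$. Hence $h(\|y_j\|)\|M(y_j)\|\ge1$.

(ii) *An operator giving these answers.* Choose $0<\rho\le\frac16$ so that the balls of radius $\rho$ about the distinct points among $y_0,\dots,y_n$ are disjoint. For small enough $\rho'\in(0,\rho)$ there are smooth functions $\mu,\nu$ on $[0,\infty)$ such that

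- $\mu=0$ on $[0,\rho']$, $\mu(t)=t$ for $t\ge\rho$, and $0\le\mu'\le1+\eta$;
- $\nu(t)=t$ near $0$, $\nu=0$ on $[\rho',\infty)$, and $|\nu'|\le1$.

Put $\beta_j=1+2\eta-1/h(\|y_j\|)\in[0,1]$. For $y=y_j+te$ with $\|e\|=1$ and $0\le t\le\rho$, define

$$\Pi y=y_j+\mu(t)e,\qquad\Lambda y=\beta_j\nu(t)e .$$

Outside these balls put $\Pi y=y$ and $\Lambda y=0$. Then $\|D\Pi\|\le1+\eta$ and $\|D\Lambda\|\le1$, and at every point one of the two derivatives vanishes. So $U\Pi+\Lambda$ is $(1+\eta)$-Lipschitz. Therefore

$$\widetilde M(y)=v+(1+2\eta)y-U\Pi y-\Lambda y$$

is strongly monotone with modulus $\eta$ and is $\frac94$-Lipschitz. In particular it has a zero.

Let $F(y)=h(\|\Pi y\|)\widetilde M(y)$. This operator is smooth, because $\Pi$ vanishes only inside the ball about $0$, where $\|\Pi y\|=\mu(\|y\|)$. It agrees with (10) near each $y_j$. Since $h\ge1$, it is strongly pseudo-monotone with modulus $\eta$.

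Finally, $\|\Pi y-y\|\le\frac16$, so the scalar factor is constant for $\|y\|\ge\frac13$. For $\|y\|\le\frac13$ we have $\|\widetilde M(y)\|\le\frac74$. Thus

$$\|DF\|\le2\cdot\tfrac94+7\cdot\tfrac{13}{12}\cdot\tfrac74<18 .\qquad\square$$

**Theorem 6.1.** *Let $\mathbb S=H$ be infinite dimensional. If $\mathcal P_\kappa$ has a descent scheme of cost $(1,b)$, then $b+2>\kappa/216$.*

*Proof.* Put $n=b+2$ and suppose that $216n\le\kappa$. Any operator with the properties in Lemma 6.1 belongs to $\mathcal P_\kappa$ after division by $\eta$. We may therefore regard the scheme as a scheme for these operators.

The value $\Psi_F(u)$ depends only on $u$ and on the germ of $F$ at one point $p(u)$. Let $\gamma\ge0$ be the infimum of this value over all states $u$ and all standard germs at $p(u)$. Take $\delta\le1$ from Definition 3.2 for $r=1/18$ and $\ell=\gamma+1$. Choose $u$ and a standard germ at $p(u)$ whose merit value is less than $\gamma+\delta$.

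Apply Lemma 6.1 to this germ and to the following rule: evaluate at $\pi u$, compute the next state $u'$, and evaluate at $p(u')$. The resulting operator has $\|F(\pi u)\|\ge1$, so $\|\pi u-x^*\|\ge1/18$. By (5), $\Psi_F(u')<\gamma$. But the germ at $p(u')$ is standard, which contradicts the definition of $\gamma$. $\square$

Unlike those of Section 4, the operators used here do not have uniformly bounded second derivatives.

## 7. A two-point descent method and its convergence

A second evaluation removes the obstruction of Theorem 6.1. In this section $H$ and $\mathbb S$ are arbitrary, $F\in\mathcal P_\kappa$, and the notation is that of Section 2.

The derivative of a pseudo-monotone operator is positive semidefinite in directions orthogonal to its value [9]. The next lemma rests on a quantitative form of this fact that needs no derivatives. It says that the projection step decreases $g_C$ whenever $z$ solves the problem on $C$ much more accurately than it solves the problem on $\mathbb S$.

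**Lemma 7.1.** *Let $C\subseteq\mathbb S$ be closed and convex, and let $z\in C$. If $g_C(z)\le s^2g(z)/900$, then*

$$g_C(T_Cz)\le(1-s^2)\,g_C(z).$$

*Proof.* Put $z'=T_Cz$ and $v=z'-z$. If $-\langle f(z),v\rangle\ge2\|v\|^2$, then $g_C(z)\ge3\|v\|^2$. Lemma 2.1(ii) then gives $g_C(z')\le\frac34g_C(z)$, which suffices.

Assume now that $-\langle f(z),v\rangle<2\|v\|^2$, so that $v\ne0$. Put $\rho=\sqrt{g(z)}$ and $d=T_{\mathbb S}z-z$. Lemma 2.1(i) and the hypothesis give

$$\|v\|\le\frac{s\rho}{30},\qquad\|d\|\le\rho,\qquad-\langle f(z),d\rangle\ge\frac{\rho^2}{2}.$$

Let $t_0=6\|v\|^2/\rho^2$. Then $t_0\le1$ and $t_0\|d\|\le s\|v\|/5$. Consider $\psi(t)=\langle f(z+td),v-td\rangle$ on $[0,t_0]$. We have $\psi(0)<0$ and

$$\psi(t_0)\ge-2\|v\|^2+3\|v\|^2-2s\|v\|^2\ge0 .$$

So there is $\bar z\in\mathbb S$ with $\|\bar z-z\|\le s\|v\|/5\le\|v\|/10$ and $\langle f(\bar z),z'-\bar z\rangle=0$. By strong pseudo-monotonicity,

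$$\langle f(z')-f(\bar z),z'-\bar z\rangle\ge2s^2\|z'-\bar z\|^2\ge1.62\,s^2\|v\|^2 .$$

Consequently

$$\begin{aligned}\langle f(z')-f(z),v\rangle&=\langle f(z')-f(\bar z),z'-\bar z\rangle+\langle f(z')-f(\bar z),\bar z-z\rangle+\langle f(\bar z)-f(z),v\rangle\\&\ge(1.62-0.22-0.2)\,s^2\|v\|^2\ge s^2\|v\|^2 .\end{aligned}$$

Lemma 2.1 now gives $g_C(z')\le(1-2s^2+s^2)\|v\|^2\le(1-s^2)g_C(z)$. $\square$

We apply the lemma along a family of growing feasible sets. (A continuation in the operator is combined with gap functions in [17] for affine problems on polyhedra.) Put

$$B=\frac{14400}{s^2},\qquad K=\Big\lceil\frac{8B}{s^2}\Big\rceil .$$

For $x\in\mathbb S$ let $R=\sqrt{g(x)}/s^2$, and define the closed convex subsets of $\mathbb S$

$$C_k=x+\frac kK\big((\mathbb S\cap\mathbb B(x,R))-x\big),\qquad k=1,\dots,K. \tag{11}$$

**Lemma 7.2.** *Let $k<K$, $z\in C_k$ and $z^+=x+\frac{k+1}k(z-x)$. Then $z^+\in C_{k+1}$ and*

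$$g_{C_{k+1}}(z^+)\le2g_{C_k}(z)+\frac{2g(x)}{s^2K^2}.$$

*Proof.* By (11), $C_{k+1}-z^+=\frac{k+1}k(C_k-z)$ and $\|z^+-z\|\le R/K$. Let $w\in C_{k+1}$ and $v=z^+-w$. Since $\frac{k+1}k\le2$, convexity gives $z-v/2\in C_k$. Therefore

$$\begin{aligned}2\langle f(z^+),v\rangle-\|v\|^2&=2\big[2\langle f(z),v/2\rangle-\|v/2\|^2\big]+2\langle f(z^+)-f(z),v\rangle-\tfrac12\|v\|^2\\&\le2g_{C_k}(z)+2s^2R^2/K^2 .\end{aligned}$$

It remains to maximize over $w$. $\square$

A state is a triple $u=(x,y,k)\in\mathbb S\times\mathbb S\times\{1,\dots,K\}$, and $\pi u=x$. With $z=P_{C_k}y$ and $q=B\,g_{C_k}(z)$, define

$$\Psi_F(u)=\Big(2-\frac kK\Big)g(x)+\min\{2g(x),\,q\}. \tag{12}$$

The first term rewards progress along the family (11), and the second penalizes the error on the current set. We have

$$g(x)\le\Psi_F(u)\le4g(x), \tag{13}$$

so $\Psi_F(u)=0$ exactly when $x$ solves (1).

**Algorithm**

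**Step 0:** Choose any state $u=(x,y,k)$.

**Step 1:** Evaluate $F(x)$. If $g(x)=0$, set $N_Fu=u$ and stop. Otherwise compute $z$, evaluate $F(z)$, and compute $g(z)$ and $q$.

**Step 2:** Define $N_Fu$ by the first rule that applies.

&emsp;(a) If $g(z)\le g(x)/8$, take $(z,z,1)$.

&emsp;(b) If $q\ge2g(x)$, take $(x,T_{C_1}x,1)$.

&emsp;(c) If $q>g(x)/(8K)$, take $(x,T_{C_k}z,k)$.

&emsp;(d) Otherwise take $(x,z^+,k+1)$, with $z^+$ as in Lemma 7.2.

**Step 3:** Replace $u$ by $N_Fu$ and go to Step 1.

Both $\Psi_F(u)$ and $N_Fu$ are determined by the two values $F(x)$ and $F(z)$.

**Theorem 7.1 (Linear descent).** *For every $\mathbb S$ and $\kappa\ge1$, the algorithm is well defined and is a linear descent scheme for $\mathcal P_\kappa$ of cost $(2,2)$. It satisfies (6) with*

$$\alpha=4s^4,\qquad\theta=\frac{s^2}{32K}\ge10^{-9}\kappa^{-6}.$$

*In particular, from any initial state the iterates satisfy $\|x^j-x^*\|^2\le s^{-4}(1-\theta)^jg(x^0)$.*

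*Proof.* The error bound follows from (13) and Lemma 2.1(iii). Let $g(x)>0$. By (13), it is enough to show that each rule decreases the merit value by at least $s^2g(x)/(8K)$. We write $\Psi$ for $\Psi_F(u)$, and primes refer to the new state.

*Case (a).* By (13), $\Psi'\le4g(z)\le g(x)/2\le\Psi-g(x)/2$.

*Case (b).* Here $\Psi\ge3g(x)$. Since $\|T_{C_1}x-x\|\le R/K$, Lemma 2.1(ii) gives

$$q'\le\frac{9B}{4s^4K^2}\,g(x)\le\frac{g(x)}2 .$$

Thus $\Psi'\le\frac52g(x)$.

*Case (c).* Rules (a) and (b) do not apply, so

$$g_{C_k}(z)<\frac{2g(x)}B<\frac{16g(z)}B=\frac{s^2g(z)}{900}.$$

Lemma 7.1 gives $q'\le(1-s^2)q$. As $q<2g(x)$, the merit value decreases by at least $s^2q\ge s^2g(x)/(8K)$.

*Case (d).* We first show that $k<K$. Suppose that $k=K$. Lemma 2.1(iii) gives $\|x-x^*\|\le R/2$, so $x^*\in C_K$. Since $g_{C_K}(z)=q/B\le g(x)/9$, the same lemma gives $\|z-x^*\|\le R/6$.

The map $T_{\mathbb S}$ is $\frac32$-Lipschitz and fixes $x^*$. Hence $\|T_{\mathbb S}z-x\|\le R/4+R/2$, and so $T_{\mathbb S}z\in C_K$. This implies $g(z)=g_{C_K}(z)\le g(x)/9$, and rule (a) would have applied. Thus $k<K$.

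Lemma 7.2 and the choice of $K$ give $q'\le2q+g(x)/(4K)$. Using $q\le g(x)/(8K)$, we obtain

$$\Psi'-\Psi\le-\frac{g(x)}K+q+\frac{g(x)}{4K}\le-\frac{5g(x)}{8K}.$$

This proves (6). The estimate for $\theta$ follows from $K\le115201\,s^{-4}$, and the estimate for the iterates follows from (6) and (13). $\square$

**Remark.** The method uses $\kappa$ and projections onto the intersection of $\mathbb S$ with a ball. Its merit function is nonsmooth, and its guaranteed rate is much slower than that of the extragradient method. Its purpose is to show that Theorem 6.1 fails for two evaluations and that Theorem 5.1 does not extend to $\mathcal P_\kappa$.

## 8. Conclusion

The three operator classes considered here share one error bound for the regularized gap function, but they differ in the cost of descent. Consider deterministic descent schemes on an infinite dimensional Hilbert space whose cost is independent of $\kappa$. Under strong monotonicity, a merit function with one evaluation suffices. Under strong pseudo-monotonicity, two evaluations are necessary, and they suffice with auxiliary variables. Under quasi-strong monotonicity no such scheme exists, and the least possible cost is of order $\kappa$.

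In particular, no choice of $\Omega$ made independently of $F$ extends the descent method of [15] to either weaker class with uniform decrease and bounded cost. We have not treated randomized steps, nor determined the best rate attainable with two evaluations.
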